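# Posterior rates for semi-parametric regression with Polya tree priors

Claude

*Autonomous unpublished manuscript*

In linear regression with an unknown symmetric error density, a Polya tree prior on the density gives a consistent posterior for the regression coefficients. Amewou-Atisso, Ghosal, Ghosh and Ramamoorthi asked whether the rate of convergence is $n^{-1/2}$. We show that for smooth error densities it is not, and we determine the true rate up to logarithmic factors. Depending on the parameters of the tree, it lies between $n^{-1/4}$ and $n^{-4/9}$. The only case set aside is that of a rapidly tightening tree centred exactly at the truth. The posterior moreover collapses onto a random point, with a spread much smaller than $n^{-1/2}$, so that the coverage of credible intervals tends to zero. For the customary parameters $r_m=\lambda m^2$, the error is $n^{-1/4}$ and the spread is at most $n^{-3/2}$, again up to logarithms. This remains so when the tree is centred at the true density, and when it is mixed over compact ranges of its scale and precision.

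*Keywords:* Bernstein–von Mises theorem; credible interval; linear regression; mixture of Polya trees; Polya tree; posterior distribution; rate of convergence

## 1. Introduction

This paper determines how fast the posterior distribution of regression coefficients converges when the error density has a Polya tree prior. The model is

$$Y_i=x_i^{T}\theta+\epsilon_i,\qquad i=1,\ldots,n, \tag{1.1}$$

where $\theta\in\mathbb R^d$ and the errors are independent with a common density $f$, symmetric about 0. The parameters $\theta$ and $f$ are a priori independent, and their true values are $\theta_0$ and $f_0$.

Diaconis and Freedman (1986) showed that a symmetrized Dirichlet process prior can make the posterior of a location parameter inconsistent. Ghosal *et al.* (1999) restored consistency with Polya trees. Amewou-Atisso *et al.* (2003) proved consistency in the regression model, for Polya trees and for Dirichlet mixtures of normals, and asked whether the posterior of $\theta$ converges at the rate $n^{-1/2}$.

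The model itself presents no obstacle, since $\theta$ can be estimated asymptotically as well as if $f_0$ were known (Stone 1975; Bickel 1982). General semi-parametric Bernstein–von Mises theorems have since been given by Bickel and Kleijn (2012), Castillo (2012) and Castillo and Rousseau (2015). The closest work to ours is that of Chae *et al.* (2019), who prove such a theorem in model (1.1) for certain Dirichlet mixtures and random series. Their conditions require differentiable random densities and so exclude Polya trees. In density estimation, Castillo (2017) shows that suitable Polya trees attain minimax rates and satisfy a nonparametric Bernstein–von Mises theorem.

These results suggest a positive answer for Polya trees. We show that the answer is negative, and we obtain upper and lower bounds for the rate that agree up to logarithms.

The reason can be described informally. With $n$ observations the tree resolves a certain number $K$ of cells. Moving $\theta$ a distance $\delta$ from $\theta_0$ lowers the expected log integrated likelihood by about $n\delta^2$. It also carries residuals across cell boundaries, which produces noise with variance about

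$$\sigma(\delta)^2=\frac{n\delta}{K}+K\min(1,K\delta). \tag{1.2}$$

The first term comes from approximating a smooth density by steps, and the second from the randomness of the cell counts. At $\delta=n^{-1/2}$, the first is bounded only if $K\gtrsim n^{1/2}$ and the second only if $K\lesssim n^{1/4}$. No tree meets both requirements, and the rate is the solution of $n\delta^2=\sigma(\delta)$.

Balancing a quadratic drift against rough noise is familiar from Kim and Pollard (1990). A collapse onto a random centre, with vanishing coverage, has been found by Han *et al.* (2026) for a different posterior in robust quantile regression. Our proof uses no limit process. It rests on an inequality for near-maximizers of a random field, Lemma 6.1, which is a resampling analogue of the Gaussian integration by parts used for disordered systems (see Chatterjee 2014). Related inequalities for Gaussian maxima are given by Belloni *et al.* (2024).

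Section 2 states the main theorem and Section 3 introduces the integrated likelihood. Its mean is studied in Section 4, its fluctuations in Section 5 and its near-maximizers in Section 6. The theorem is proved in Section 7. Section 8 treats mixtures of Polya trees. Two technical lemmas are proved in the Appendix.

## 2. Rate of convergence of the posterior

Let $g$ be a positive symmetric density, the centre of the prior, and put $\alpha=2g$ on $[0,\infty)$. Let $\mathcal D_m$ be the partition of $[0,\infty)$ into $2^m$ intervals, called *cells* of level $m$, each of $\alpha$-probability $2^{-m}$. Every cell of level $m-1$ independently passes a Beta$(r_m,r_m)$ proportion of its mass to its left child and the rest to its right child. If $\sum r_m^{-1}<\infty$, the resulting random measure has a density $f^+$, and we set $f(y)=f^+(|y|)/2$. This is the construction in Section 5 of Amewou-Atisso *et al.* (2003).

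**Assumption A.** *The $x_i$ are non-random and bounded, and the smallest eigenvalue of $n^{-1}\sum_{i\le n}x_ix_i^T$ has a positive lower limit. The prior $\Pi_0$ for $\theta$ is proper, with a density bounded away from zero near $\theta_0$.*

**Assumption B.** *$0<r_1\le r_2\le\cdots$, $\sum r_m^{-1}<\infty$ and $\log r_m=O(m)$.*

**Assumption C.** *The densities $f_0$ and $g$ are positive, symmetric and bounded. The derivatives $(\log f_0)''$ and $(\log g)'$ are continuous and grow at most polynomially. For some $\kappa>0$, the ratio $-\log f_0(y)/|y|^\kappa$ lies between two positive constants for large $|y|$.*

Assumption C allows $f_0$ to be normal, logistic or a symmetric finite normal mixture, and $g$ to be any of these or a Student density. It does not allow $f_0$ to be Cauchy.

Let $k$ be the largest $m$ with $2^mr_m\le n$, and put $K=K_n=2^k$. Define

$$\rho_n=\begin{cases}(nK)^{-1/3},&K\le n^{1/3},\\ (K/n)^{2/3},&n^{1/3}\le K\le n^{2/5},\\ K^{1/4}n^{-1/2},&K\ge n^{2/5}.\end{cases} \tag{2.1}$$

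Then $\rho_n\ge n^{-4/9}$ and $\rho_n=O(n^{-1/4})$. Up to logarithms, some values are as follows.

| $r_m$ | $\lambda m^\beta$, $\beta>1$ | $2^m$ | $4^m$ | $8^m$ |
|---|---|---|---|---|
| $\rho_n$ | $n^{-1/4}$ | $n^{-3/8}$ | $n^{-4/9}$ | $n^{-5/12}$ |

Write $\Pi_n$ for the posterior and $\hat\theta_n$ for the vector of marginal posterior medians of $\theta$. Probabilities and expectations refer to $(f_0,\theta_0)$.

**Theorem 2.1.** *Suppose that Assumptions A, B and C hold and that $f_0/g$ is bounded. Suppose also that either $f_0\ne g$, or $K_n\ge n^{1/3}$ for all large $n$. Then there is a constant $C$ such that:*

(a) *for every unit vector $e$, with probability tending to 1,*

$$\rho_n(\log n)^{-C}\le |e^T(\hat\theta_n-\theta_0)|\le\rho_n(\log n)^{C};$$

(b) *in probability,*

$$\Pi_n\Big\{|\theta-\hat\theta_n|\le\frac{(\log n)^C}{n\rho_n}\Big\}\to1 .$$

**Corollary 2.1.** *Under the same conditions, for every unit vector $e$ and every $\varepsilon>0$,*

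$$\Pi_n\{|e^T(\theta-\theta_0)|\le n^{-4/9-\varepsilon}\}\to0$$

*in probability. An equal-tailed or shortest credible interval for $e^T\theta$, of any fixed level in $(0,1)$, has coverage tending to 0. This remains true if the interval is enlarged about its midpoint by the factor $n^{1/10}$.*

**Proof.** By (b), with probability tending to 1 such an interval has length at most $2(\log n)^C/(n\rho_n)$ and comes within $(\log n)^C/(n\rho_n)$ of $e^T\hat\theta_n$. All the assertions now follow from (a), (b) and $n\rho_n^2\ge n^{1/9}$. □

**Remark 2.1.** The theorem also holds for bounded i.i.d. regressors with a non-singular second moment matrix, independent of the errors. Indeed, Assumption A then holds almost surely with non-random bounds, and one may condition on the regressors.

## 3. The integrated likelihood

Until Section 8 we assume the conditions of Theorem 2.1. By rescaling $\theta$, take $|x_i|\le1$. Put $L=\log n$ and $\rho=\rho_n$. The letters $c,C$ denote positive constants and $H(y)$ a function of the form $C(1+y)^C$; all may change from line to line. Bounds are for large $n$ and are uniform in cells, levels, indices and parameter values in the stated ranges.

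By Assumption B,

$$n^c\le K\le Cn,\qquad r_k\le n/K<2r_{k+1}. \tag{3.1}$$

Put $\gamma=\sqrt{K/n}+1/K$ and define $\sigma$ by (1.2). Inspection of the three cases in (2.1) gives

$$\sigma(\rho)^2\asymp n\gamma^2\min(1,K\rho)\asymp n^2\rho^4 . \tag{3.2}$$

We write $X^\circ=X-\mathrm EX$ and $\|X\|_L=(\mathrm E|X|^L)^{1/L}$. The notation $X\preceq a$ means $\|X\|_L\le L^Ca$. It is also used, together with its reverse $\succeq$, for non-random quantities. If $X\preceq a$, then $\mathrm P(|X|>L^{C+1}a)\le L^{-L}$. The maximum of $n^C$ variables that are each $\preceq a$ is again $\preceq a$.

An event is *negligible* if its probability is at most $n^Ce^{-L^3}$. If $|X|\le L^Ca$ off a negligible event, $a\ge n^{-C}$ and $\|X\|_{2L}\le n^C$, then $X\preceq a$. The last moment bound is evident wherever we use this fact.

Two concentration inequalities are needed. By Bernstein's inequality, a sum of independent variables bounded by a power of $L$, with total variance $v$, is within $L^C\sqrt{1+v}$ of its mean off a negligible event. Next, let $Z$ be a function of $n$ independent variables, and let $Z^{(i)}$ result from replacing the $i$th by an independent copy. Theorem 2 of Boucheron *et al.* (2005), with Jensen's inequality, gives

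$$\|Z^\circ\|_L\le C\sqrt L\,\Big\|\Big\{\sum_i(Z^{(i)}-Z)^2\Big\}^{1/2}\Big\|_L . \tag{3.3}$$

For $t=\theta-\theta_0$, the absolute residuals are $R_i(t)=|\epsilon_i-x_i^Tt|$. The density of $|\epsilon_i-a|$ is

$$q_a(y)=f_0(y-a)+f_0(y+a),\qquad y\ge0 .$$

Put $q=q_0$ and $\mu_B=n\int_Bq$, and let dots denote derivatives in $a$. Note that $\dot q_0=0$. For $|a|\le1$, the functions $q_a$, $\dot q_a/a$ and $\ddot q_a$ are bounded in absolute value by $Ce^{-cy^\kappa}$. Hence, with $y_n=L^{5/\kappa}$, the event $\max|\epsilon_i|>y_n$ is negligible.

Call a number or vector *local* if its norm is at most $n^{-1/4}L^A$. Here $A$ is an arbitrary fixed constant, on which the other constants may depend. For local $a$ and $y\le2y_n$, Assumption C gives

$$q/2\le q_a\le2q,\qquad |\dot q_a|\preceq|a|q,\qquad|q_a-q|\preceq a^2q. \tag{3.4}$$

Let $N_B$ be the number of the $R_i(t)$ in the cell $B$, possibly with one or two observations omitted. For local $t$, (3.4) and Bernstein's inequality give

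$$|\mathrm EN_B-\mu_B|\preceq\mu_B/\sqrt n+e^{-L^3},\qquad |N_B-\mu_B|\le L^C\sqrt{1+\mu_B}, \tag{3.5}$$

the latter off a negligible event. We call $\{z\ge0:|z-\mu_B|\le L^C\sqrt{1+\mu_B}\}$ the *window* of $B$. On it, $r+z\succeq r+\mu_B$ for every $r\ge r_1$.

Let $(r)_N=r(r+1)\cdots(r+N-1)$. For the tree stopped at level $M$, the beta integrals give the log integrated likelihood of the absolute residuals (cf. Lavine 1992):

$$\ell_M(t)=\sum_i\log\alpha(R_i(t))+\sum_{m=1}^M\Big\{n\log2+\sum_{B\in\mathcal D_m}\log(r_m)_{N_B}-\sum_{B\in\mathcal D_{m-1}}\log(2r_m)_{N_B}\Big\}.$$

Since $\sum r_m^{-1}<\infty$, the stopped densities at a fixed point form a martingale with bounded moments of every order. The posterior is therefore proportional to $e^{\ell_\infty(\theta-\theta_0)}\Pi_0(\mathrm d\theta)$, where $\ell_\infty=\lim\ell_M$.

As $-\log g(y)=O(|y|^\kappa)$, we have $q_a\le Cg^{c}e^{-cy^\kappa}$ for $|a|\le1$. By Hölder's inequality we may therefore fix $M=\lceil C_0L\rceil$ such that $\int_Bq_a\le n^{-2}$ for all $B\in\mathcal D_M$ and $|a|\le1$. Write $\ell=\ell_M$.

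Let $B_m(y)$ be the cell of level $m$ containing $y$. Adding a point $y$ to a configuration with counts $N_B$ increases $\ell$ by the log predictive density

$$\begin{aligned}\Lambda(y)&=\log\alpha(y)+\sum_{m=1}^M\log\frac{2r_m+2N_{B_m(y)}}{2r_m+N_{B_{m-1}(y)}}\\&=\log\alpha(y)+\text{const}+\sum_{m=1}^M\psi_m(N_{B_m(y)}).\end{aligned} \tag{3.6}$$

The constant depends on the configuration only through its size, and

$$\psi_m(z)=\log(r_m+z)-1\{m<M\}\log(2r_{m+1}+z).$$

The monotonicity of $r_m$ and (3.1) give

$$0<\psi_m'(z)\le\frac1{r_m+z},\qquad \psi_k'(z)\ge\frac{cK}n\quad\text{for }0\le z\le\frac{Cn}K. \tag{3.7}$$

For configurations of at most $n$ points, $|\Lambda-\log\alpha|\le CL^2$. Hence (3.3) yields

$$\ell(t)^\circ\preceq\sqrt n,\qquad|t|\le1. \tag{3.8}$$

Finally, put $h=2^{-M}n^{-2}$. Let $[t]$ be a point of $h\mathbb Z^d$ nearest to $t$, and let $\mathbb T(\delta)=\{t\in h\mathbb Z^d:|t|\le\delta\}$. The set $\mathbb T(1)$ has at most $n^C$ points.

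**Lemma 3.1.** *With probability tending to 1, $|\ell_\infty(t)-\ell([t])|\le L^5$ whenever $[t]\in\mathbb T(1)$.*

**Proof.** Fix $t'\in\mathbb T(1)$. Call $i$ exposed if $R_i(t')$ is within $nh$ of an endpoint of a cell of level $M$, or shares such a cell with some $R_j(t')$, $j<i$. Given the earlier observations, this has probability at most $C/n$. By a binomial tail bound, with probability tending to 1 no $t'\in\mathbb T(1)$ has more than $L^2$ exposed indices. We may also assume $\max|\epsilon_i|\le y_n$.

Let $[t]=t'$. In passing from $t'$ to $t$, only exposed residuals can change cells of level at most $M$. Thus $|\ell(t)-\ell(t')|\le CL^4$.

To bound the contribution of a level $m>M$ to $\ell_\infty(t)$, insert the residuals one at a time, the unexposed ones first. These occupy distinct cells of level $M$ and contribute zero. By the form of the summands in (3.6), each exposed one contributes at most $(L^2+1)/r_m$ in absolute value. The total over $m>M$ is at most $CL^4$. □

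## 4. The mean of the log integrated likelihood

Write $\|B\|$ for the minimum of 1 and the length of $B$. Let $q^*$ be any average of densities $q_a$ with $|a|\le1$. Put $p^*=q^*/\alpha$ and $p_m(y)=2^m\int_{B_m(y)}q^*$. Then

$$\Big|\log\frac{p_m(y)}{p^*(y)}\Big|\le H(y)\|B_m(y)\|,\qquad\|B_m(y)\|\le\min(1,2^{-m}e^{H(y)}). \tag{4.1}$$

To see this, note that $\log q^*$, $\log\alpha$ and their derivatives are bounded by $H(y)$ on $[0,y+1]$. This gives the second inequality. It also gives the first when the cell has length at most 1, since $p_m(y)$ is an average of $p^*$ over the cell. A longer cell contains a unit subinterval of $[0,y+1]$, so that both $2^{-m}$ and $\int_{B_m(y)}q^*$ lie in $[e^{-H(y)},1]$.

**Lemma 4.1.** *Let $\Lambda$ be based on $j\le n$ independent points with densities $q_{a_i}$, $|a_i|\le1$. Then $|\mathrm E\Lambda(y)|\le H(y)$. For each $y$, $\mathrm E\Lambda(y)\to\log q(y)$ whenever $j\to\infty$ and $\max|a_i|\to0$.*

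**Proof.** Let $N$ be a sum of independent indicators with mean $\nu$, and let $r\ge r_1$. From $0\le x-1-\log x\le(x-1)^2/x$ and $\mathrm P(N<\nu/2)\le e^{-\nu/8}$, we obtain

$$0\le\log(r+\nu)-\mathrm E\log(r+N)\le\mathrm E\frac{(N-\nu)^2}{(r+\nu)(r+N)}\le\frac C{r+\nu}.$$

The case $j=0$ is trivial. Otherwise take $q^*=j^{-1}\sum q_{a_i}$, so that the expected counts in (3.6) are $\nu_m=j2^{-m}p_m(y)$. For fixed $m$ these tend to infinity with $j$. Since $\sum r_m^{-1}<\infty$, replacing the counts by their expectations changes $\mathrm E\Lambda(y)$ by a bounded amount that tends to zero.

After the replacement, the $m$th summand is $\log\{(2r_m+2\nu_m)/(2r_m+\nu_{m-1})\}$. It lies between 0 and $\log\{p_m(y)/p_{m-1}(y)\}$, and for fixed $m$ differs from the latter by $o(1)$. By (4.1), these logarithms have a fixed majorant with sum at most $H(y)$. This proves the bound. By dominated convergence and $p_0=1$, the sum equals $\log p^*(y)+o(1)$. Finally, $q^*(y)\to q(y)$. □

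**Proposition 4.1.** *Let $D(t)=\mathrm E\ell(t)$.*

(i) *There is $\delta_0\in(0,1)$ such that $D(t)-D(0)\le-cn|t|^2$ for $|t|\le\delta_0$.*

(ii) *The gradient of $D$ vanishes at 0, and at local $t$ the Hessian of $D$ has norm $\preceq n$.*

**Proof.** Regard $D$ as the integral of $\ell$ against $\prod q_{a_i}$, where $a_i=x_i^Tt$. We may differentiate twice under the integral sign. Let $\Lambda_i$ be based on all residuals except the $i$th. Since $\int\dot q_a=\int\ddot q_a=0$,

$$\frac{\partial D}{\partial a_i}=\int\dot q_{a_i}\,\mathrm E\Lambda_i,\qquad\frac{\partial^2D}{\partial a_i^2}=\int\ddot q_{a_i}\,\mathrm E\Lambda_i=O(1).$$

As $a\to0$, $\dot q_a/a\to2f_0''$. Also

$$\int_0^\infty2f_0''\log q=-\int_{\mathbb R}(f_0')^2/f_0=:-I_0<0.$$

By Lemma 4.1 and dominated convergence, $\partial D/\partial a_i=-a_i\{I_0+o(1)\}$ as $n\to\infty$ and $t\to0$, uniformly in $i$. Integration along the segment from 0 to $t$, with Assumption A, proves (i). The same formula shows that the gradient vanishes at 0.

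For $i\ne j$, let $N_B$ omit observations $i$ and $j$. By (3.6),

$$\frac{\partial^2D}{\partial a_i\partial a_j}=\sum_{m=1}^M\sum_{B\in\mathcal D_m}\Big(\int_B\dot q_{a_i}\Big)\Big(\int_B\dot q_{a_j}\Big)\mathrm E\{\psi_m(N_B+1)-\psi_m(N_B)\}.$$

By (3.4), (3.5) and (3.7), this is

$$\preceq\frac1n+\sum_m\sum_B\frac{(\mu_B/n)^2}{1+\mu_B}\preceq\frac1n.$$

Summation over $i,j$ proves (ii). □

The next result uses a sign test, following the idea of Amewou-Atisso *et al.* (2003). We prove it because their condition $\sum r_m^{-1/2}<\infty$ excludes $r_m=\lambda m^2$.

**Proposition 4.2.** *For each $\delta\in(0,1)$, $\Pi_n\{|\theta-\theta_0|\ge\delta\}\to0$ in probability.*

**Proof.** Let $Q(t)=\sum_i(|\epsilon_i-x_i^Tt|-|\epsilon_i|)$, where $\epsilon_i=Y_i-x_i^T\theta_0$. For $|a|\le1$ we have $\mathrm E(|\epsilon_i-a|-|\epsilon_i|)\ge ca^2$. Since $Q/n$ is Lipschitz, Chebyshev's inequality on a finite net shows that the event $E_n=\{\min_{|t|=\delta}Q(t)\ge cn\delta\}$ has probability tending to 1 for some $c=c(\delta)>0$. On $E_n$, convexity gives, for all $|t|\ge\delta$,

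$$cn\le\frac{Q(t)}{|t|}\le\sum_i\frac{x_i^Tt}{|t|}\operatorname{sgn}(x_i^Tt-\epsilon_i).$$

Under $\theta_0+t$ and any symmetric density, these signs are independent and uniform. By Hoeffding's inequality, $E_n$ then has probability at most $e^{-c^2n/2}$. Fubini's theorem gives

$$\mathrm E\Big[1_{E_n}\int_{|\theta-\theta_0|\ge\delta}\frac{e^{\ell_\infty(\theta-\theta_0)}}{\prod_iq(|\epsilon_i|)}\,\Pi_0(\mathrm d\theta)\Big]\le e^{-c^2n/2}.$$

On the other hand, adding the observations one at a time and using Lemma 4.1 gives $D(0)=n\int q\log q+o(n)$. By (3.8), $\ell(0)-\sum\log q(|\epsilon_i|)=o_P(n)$. By Lemma 3.1, the integral of the same integrand over $\{[\theta-\theta_0]=0\}$ is at least $e^{-o_P(n)}$. The result follows. □

## 5. Fluctuations of the log integrated likelihood

Let $\bar\Lambda$ be the non-random function obtained from (3.6) on replacing each $N_B$ by $\mu_B$. For $r\ge r_1$, put

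$$\phi_B(z)=\log\frac{r+z}{r+\mu_B},\qquad\Phi_B(N)=\sum_{z=0}^{N-1}\phi_B(z),\qquad U_{m,r}(t)=\sum_{B\in\mathcal D_m}\Phi_B(N_B).$$

Since $\log(r)_N=\Phi_B(N)+N\log(r+\mu_B)$,

$$\ell(t)=\sum_i\bar\Lambda(R_i(t))+\sum_{m=1}^MU_{m,r_m}(t)-\sum_{m=1}^{M-1}U_{m,2r_{m+1}}(t)+\text{const}. \tag{5.1}$$

We call the first sum the linear part.

For a function $Z$ of the errors, define the resampling operator

$$\mathcal GZ=\sum_i\mathrm E(Z^{(i)}-Z\mid\epsilon_1,\ldots,\epsilon_n).$$

The variable $\mathcal GZ$ has mean zero. For the linear part it equals $-Z^\circ$. With $p_{iB}=\mathrm P(R_i(t)\in B)$,

$$\mathcal G\,\Phi_B(N_B)=(\mathrm EN_B)\phi_B(N_B)-N_B\phi_B(N_B-1)-\sum_{i:R_i(t)\in B}p_{iB}\{\phi_B(N_B)-\phi_B(N_B-1)\},$$

where the last two terms are zero if $N_B=0$. The last sum is at most $C\max_ip_{iB}$, and $\sum_B\max_ip_{iB}\le\int\sup_{|a|\le1}q_a\le C$. Also $|\phi_B(N_B)|\le CL$ and $\sum_B|\mathrm EN_B-\mu_B|\le Cn|t|^2$. Thus, with $\Psi_B(z)=\mu_B\phi_B(z)-z\phi_B(z-1)$,

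$$\Big|\mathcal GU_{m,r}(t)-\sum_{B\in\mathcal D_m}\Psi_B(N_B)\Big|\le C(1+Ln|t|^2). \tag{5.2}$$

We also need a perturbed sample. For local $s\in\mathbb R^d$, let $\epsilon_i^s$ have density $f_0(\cdot-x_i^Ts)$ and be maximally coupled with $\epsilon_i$, independently over $i$. On the event $\epsilon_i^s\ne\epsilon_i$, each of the two variables has a sub-probability density bounded by

$$|f_0(y-x_i^Ts)-f_0(y)|\preceq|s|f_0(y),\qquad|y|\le2y_n. \tag{5.3}$$

Let $\ell^s$ be $\ell$ computed from the $\epsilon_i^s$. Then *the process $\ell^s(s+\cdot)$ has the same law as $\ell$.* In particular, $\mathrm E\ell^s(t)=D(t-s)$.

**Proposition 5.1.** *Put $Z_t=\ell(t)-\ell(0)$ and $Z_t^s=\ell^s(t)-\ell^s(0)$.*

(i) *If $\delta\ge1/n$ is local and $|t|\le\delta$, then*

$$Z_t^\circ\preceq1+\sqrt n\,\delta+\sigma(\delta),\qquad\mathcal GZ_t\preceq1+n\delta^2+\sigma(\delta).$$

(ii) *There is $c_0\in(0,1/10)$ such that, for fixed $A$ and $|s|,|t|\le\rho L^A$,*

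$$(Z_t^s-Z_t)^\circ\preceq n^{1-c_0}\rho^2 .$$

**Proof.** Put

$$v_m=\sum_{B\in\mathcal D_m}\frac{\mu_B(1+\mu_B)}{(r_m+\mu_B)^2}.$$

Always $v_m\le C\min(2^m,n)$. For $m>k$, the bounds $\mu_B\le Cn2^{-m}$ and $r_m>n/(2K)$ give $v_m\le CK^2(2^{-m}+1/n)$. Hence, for all $m$ and all $\delta\ge1/n$,

$$v_m\le CK,\qquad\min(1,2^m\delta)\,v_m\le CK\min(1,K\delta). \tag{5.4}$$

Next, for local $a$,

$$\mathrm P\big(|\epsilon_i|\le y_n,\text{ and exactly one of }|\epsilon_i|,|\epsilon_i-a|\text{ is in }B\big)\preceq\frac{\mu_B}n\min\Big(1,\frac{|a|}{\|B\|}\Big). \tag{5.5}$$

Indeed, the variable that lies in $B$ must be within $|a|$ of an endpoint of $B$, and its density is at most $2q$. Moreover $q(y)\|B\|\preceq\mu_B/n$ for $y\in B\cap[0,2y_n]$, because $\log q$ has Lipschitz constant $L^C$ on $[0,2y_n+1]$.

(i) As $g$ is bounded, $\|B\|\ge c2^{-m}$. By (5.5), Lemma A.1 applies to the pairs $(R_i(t),R_i(0))$ with $\pi=\min(1,2^m\delta)$. By (5.4), the centred increments between 0 and $t$ of $\sum_B\Phi_B(N_B)$ and $\sum_B\Psi_B(N_B)$ are $\preceq1+\sigma(\delta)$.

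By Lemma A.2 and Bernstein's inequality, applied after truncating the errors at $y_n$, the centred increment of the linear part is $\preceq1+\sqrt n\,\delta+\sqrt{n\delta/K}$. Now use (5.1), (5.2) and $\mathrm E\mathcal GZ_t=0$.

(ii) By (5.3), Lemma A.1 applies with $\pi=|s|$ to the residuals of the two samples at $t$, and likewise at 0. The terms $U_{m,r}$ therefore contribute $\preceq1+\sqrt{\rho K}$.

The $i$th summand of the linear part vanishes unless $\epsilon_i^s\ne\epsilon_i$. By (5.3) and Lemma A.2, the total variance is $\preceq1+\rho(n\rho^2+n\rho/K)$. So the linear part contributes $\preceq1+\sqrt\rho\,n\rho^2$.

By (3.2), $\rho K\le C\max(\rho,1/K)\,n^2\rho^4$. The claim follows from $K\ge n^c$ and $n\rho^2\ge n^{1/9}$. □

## 6. Near-maximizers

We first show that two values of a random field are rarely both near its maximum if their difference is sensitive to resampling.

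**Lemma 6.1.** *Let $\{Z_t\}$ be a finite family of integrable functions of independent variables $\epsilon_1,\ldots,\epsilon_n$, and let $\mathcal P$ be a set of pairs of indices. For $\eta>0$ put*

$$\Gamma(t,t')=\sum_i\mathrm E\Big[\min\big\{|(Z_t-Z_{t'})^{(i)}-(Z_t-Z_{t'})|,\eta\big\}^2\,\Big|\,\epsilon_1,\ldots,\epsilon_n\Big].$$

*For $v>0$, let $E$ be the event that $\min_{\mathcal P}\Gamma\ge v$ and that some $(t,t')\in\mathcal P$ has $\min(Z_t,Z_{t'})\ge\max Z-\eta$. Then, with a universal constant $C$,*

$$\mathrm P(E)\le\frac{C\eta}v\,\mathrm E\max_t|\mathcal GZ_t|.$$

**Proof.** We may assume that $\mathcal P$ is non-empty. Put

$$\varphi(a,b)=4\eta\log(e^{a/(4\eta)}+e^{b/(4\eta)}),\qquad F=\max_{\mathcal P}\varphi(Z_t,Z_{t'}),$$

and let $(t,t')$ attain this maximum. On $E$,

$$\max Z-\eta+4\eta\log2\le F\le\max Z+4\eta\log\big(1+e^{-|Z_t-Z_{t'}|/(4\eta)}\big).$$

Since $\log(1+e^{-1})<\log2-\frac14$, this forces $|Z_t-Z_{t'}|\le4\eta$.

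The function $\log(1+e^z)$ is convex, with second derivative bounded below on $[-2,2]$. Hence, with $w=\partial\varphi(a,b)/\partial a\in[0,1]$,

$$\varphi(a+x,b+y)-\varphi(a,b)\ge wx+(1-w)y+\frac c\eta\min(|x-y|,\eta)^2\,1\{|a-b|\le4\eta\}.$$

Apply this at $(a,b)=(Z_t,Z_{t'})$, using $F^{(i)}\ge\varphi(Z_t^{(i)},Z_{t'}^{(i)})$. Take conditional expectations given the original sample and sum over $i$. The result is

$$\mathcal GF\ge-\max_u|\mathcal GZ_u|+c\eta^{-1}v\,1_E .$$

The left-hand side has mean zero, which proves the lemma. □

The required sensitivity comes from the roughness of the predictive density.

**Lemma 6.2.** *There is a fixed bounded cell $I$ with the following property. Fix $A$, let $|t|\le\rho L^A$ and $0<u\le4\rho L^A$, and let $\Lambda$ be based on all but one of the $R_j(t)$. With probability at least $1-L^{-L}$,*

$$\int_I\{\Lambda(y+u)-\Lambda(y)\}^2\,\mathrm dy\ge L^{-C}\gamma^2\min(1,Ku).$$

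**Proof.** If $f_0\ne g$, choose $I$ so that the derivative of $p=f_0/g$ is bounded away from zero on it. Otherwise take the left cell of level 1. Cells of level $m$ in $I$ have length of order $2^{-m}$, and probability of order $2^{-m}$ under the law of each residual.

Let $S$ be the set of $y$ such that $y$ and $y'=y+u$ lie in $I$ but in different cells of level $k$. Its measure satisfies $|S|\asymp\min(1,Ku)$. We first prove that

$$\mathrm E|\Lambda(y')-\Lambda(y)|\succeq\gamma,\qquad y\in S. \tag{6.1}$$

Put $J=B_k(y)\setminus B_{k+1}(y)$ and $J'=B_k(y')\setminus B_{k+1}(y')$. Condition on the set of indices whose residuals lie in $J\cup J'$, and on the values of all the other residuals. Since $n/K\to\infty$, with probability at least $\frac12$ there are at least $cn/K$ such indices and at most $Cn/K$ residuals in $B_k(y)\cup B_k(y')$. On this event $N_J$ is conditionally a sum of at least $cn/K$ independent indicators, with means bounded away from 0 and 1.

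Moving a residual from $J'$ to $J$ does not affect the cells containing $y$ or $y'$ at levels above $k$. At every other level at which $y$ and $y'$ are separated, it raises the count for $y$ and lowers that for $y'$. By (3.6) and (3.7), $\Lambda(y)-\Lambda(y')$ is thus an increasing function of $N_J$, with increments at least $cK/n$.

For a conditionally independent copy $N_J^*$, comparison of second and fourth moments gives $\mathrm E|N_J-N_J^*|\ge c\sqrt{n/K}$. Consequently

$$\mathrm E|\Lambda(y')-\Lambda(y)|\ge c\sqrt{K/n}. \tag{6.2}$$

This proves (6.1) when $K\ge n^{1/3}$.

Suppose now that $K<n^{1/3}$. Then $f_0\ne g$ and $Ku=o(1)$. Say $p$ increases on $I$; the other case is symmetric. As $\mu_B$ is $n2^{-m}$ times the $\alpha$-average of $p$ over $B\in\mathcal D_m$, we have $\mu_{B_m(y')}\ge\mu_{B_m(y)}$ for all $m$. At $m=k$ the difference is at least $cn/K^2$. By (3.7),

$$\bar\Lambda(y')-\bar\Lambda(y)\ge c/K-Cu\ge c/(2K).$$

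For cells $B\in\mathcal D_m$ inside $I$, (3.1) gives $r_m+\mu_B\ge cn/K$. Hence (3.5) and (3.7) give $\psi_m(N_B)-\psi_m(\mu_B)\preceq\sqrt{K/n}$. Cells containing $I$ cancel from the difference. It follows that

$$\mathrm E|\Lambda(y')-\Lambda(y)|\ge c/K-L^C\sqrt{K/n}.$$

Together with (6.2), this proves (6.1).

Let $W=|S|^{-1}\int_S|\Lambda(y+u)-\Lambda(y)|\,\mathrm dy$, so that $\mathrm EW\succeq\gamma$. A cell of level $m$ meets each of $S$ and $S+u$ in measure at most $C|S|/\min(2^m,K)$. Replacing one observation changes at most two counts at each level. Off a negligible event, it therefore changes $W$ by at most

$$L^C\sum_{m=1}^M\frac1{\min(2^m,K)\,(r_m+n2^{-m})}\preceq\frac1n .$$

By (3.3), $W^\circ\preceq n^{-1/2}\le K^{-1/2}\gamma$. Since $K\ge n^c$, we have $W\ge\mathrm EW/2$ with probability at least $1-L^{-L}$. By the Cauchy–Schwarz inequality, the integral in the lemma is at least $|S|W^2$. □

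**Proposition 6.1.** *For each $A>0$ there is $C$ with the following property. For any non-random sequence $\eta\ge L^3$, with probability tending to 1 the set*

$$\Big\{t\in\mathbb T(\rho L^A):\ell(t)\ge\max_{\mathbb T(\rho L^A)}\ell-\eta\Big\}$$

*has diameter at most $L^C\eta/(n\rho)$.*

**Proof.** We apply Lemma 6.1 to $Z_t=\ell(t)-\ell(0)$. Fix $t,t'$ and $i$, and put $a=x_i^Tt$ and $a'=x_i^Tt'$. Let $\Lambda$ and $\Lambda'$ be the log predictive densities at $t$ and $t'$ with observation $i$ omitted. As a function of $\epsilon_i=y$, the difference $Z_t-Z_{t'}$ is a constant plus

$$\chi(y)=\Lambda(|y-a|)-\Lambda'(|y-a'|).$$

Suppose $a>a'$; if $a<a'$, interchange $t$ and $t'$. Put $u=2(a-a')$. For $z\in I$, the points $a+z$ and $2a'-a-z$ are reflections of each other about $a'$. The terms involving $\Lambda'$ therefore cancel in

$$\chi(a+z)-\chi(2a'-a-z)=\Lambda(z)-\Lambda(z+u). \tag{6.3}$$

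The right-hand side is at most $CL^2\le\eta$ in absolute value. Whatever the value of $\chi(\epsilon_i)$, one of the two values of $\chi$ on the left differs from it by at least $\frac12|\Lambda(z)-\Lambda(z+u)|$. Since $f_0$ is bounded below on compact sets, the $i$th term of $\Gamma(t,t')$ is at least

$$c\int_I\{\Lambda(z+u)-\Lambda(z)\}^2\,\mathrm dz.$$

By Assumption A, at least $cn$ indices satisfy $|x_i^T(t-t')|\ge c|t-t'|$. There are at most $n^C$ triples $(t,t',i)$. So Lemma 6.2 shows that, with probability tending to 1,

$$\Gamma(t,t')\ge L^{-C}n\gamma^2\min(1,K|t-t'|)\quad\text{for all }t,t'\in\mathbb T(\rho L^A). \tag{6.4}$$

Let $\mathcal P$ consist of the pairs with $|t-t'|\ge\delta$, where we may assume $\delta\le2\rho L^A$. By (3.2) and (6.4), we may take $v=L^{-C}n^2\rho^3\delta$. By Proposition 5.1(i), $\mathrm E\max|\mathcal GZ_t|\preceq n\rho^2$. The probability that the diameter is at least $\delta$ is therefore at most

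$$\frac{L^C\eta}{n\rho\delta}+o(1).$$

Take $\delta=L^{C+1}\eta/(n\rho)$. □

## 7. Proof of the main theorem

In this section, assertions about random quantities hold with probability tending to 1.

*Step 1: localization.* We claim that, for $T=\rho L^A$ with $A$ large enough,

$$\ell(t)-\ell(0)\le-cn|t|^2\quad\text{for all }t\in\mathbb T(\delta_0)\text{ with }|t|\ge T. \tag{7.1}$$

By (3.8) and Proposition 4.1(i), the inequality holds for $|t|\ge n^{-1/4}L^{A_0}$ if $A_0$ is large. Fix such an $A_0$. For $\rho\le|t|\le n^{-1/4}L^{A_0}$, we have $\sigma(|t|)\le\sigma(\rho)\sqrt{|t|/\rho}$. So Proposition 5.1(i) and (3.2) give $Z_t^\circ\preceq n\rho|t|$. A union bound and Proposition 4.1(i) now give (7.1).

Let $\hat t$ be the lexicographically first maximizer of $\ell$ on $\mathbb T(T)$. By (7.1), it also maximizes $\ell$ on $\mathbb T(\delta_0)$.

*Step 2: collapse.* By Proposition 4.2, we need only consider $|t|\le\delta_0/2$. By Lemma 3.1, the normalizing constant of the posterior is at least $ch^de^{\ell(\hat t)-L^5}$. The set of such $t$ with $\ell([t])<\ell(\hat t)-3L^5$ thus has posterior probability at most $Ch^{-d}e^{-L^5}\to0$.

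The remaining $t$ have $[t]\in\mathbb T(T)$, by (7.1). Proposition 6.1 with $\eta=3L^5$ gives

$$\Pi_n\{|\theta-\theta_0-\hat t|\le L^C/(n\rho)\}\to1$$

in probability. Hence $|\hat\theta_n-\theta_0-\hat t|\le\sqrt d\,L^C/(n\rho)$. This proves (b) and the upper bound in (a). Since $n\rho^2\ge n^{1/9}$, it remains to prove the lower bound in (a) with $\hat t$ in place of $\hat\theta_n-\theta_0$.

*Step 3: the maximizer does not follow a small change of the truth.* Let $\tau=\rho L^{-A'}$, with $A'\ge1$ to be chosen, and let $s\in\mathbb T(L\tau)$ be non-random. Let $\hat t^s$ be the lexicographically first maximizer of $\ell^s$ on $s+\mathbb T(T)$. Then

$$\hat t^s-s\text{ has the same law as }\hat t. \tag{7.2}$$

By Step 1, $\hat t$ and $\hat t^s$ maximize $\ell$ and $\ell^s$, respectively, on $\mathbb T(2T)$. Therefore

$$\begin{aligned}\ell(\hat t)-\ell(\hat t^s)&\le(\ell^s-\ell)(\hat t^s)-(\ell^s-\ell)(\hat t)\\&\le L^C\big(n\tau|\hat t^s-\hat t|+n^{1-c_0}\rho^2\big).\end{aligned}$$

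For the second inequality we used Proposition 5.1(ii), uniformly over the lattice. We also used Proposition 4.1(ii), which shows that $t\mapsto D(t-s)-D(t)$ has Lipschitz constant $\preceq n|s|$.

Suppose that $|\hat t^s-\hat t|\le\delta$ for a non-random sequence $\delta$. The last display and Proposition 6.1 improve this bound to

$$|\hat t^s-\hat t|\le L^{C_1}(\delta\tau/\rho+n^{-c_0}\rho).$$

The constant $C_1$ does not depend on $A'$, because the estimates used hold uniformly for $|s|\le\rho$. Start from $\delta=3T$ and make the improvement twice. With $A'=2C_1+A+1$, we obtain

$$|\hat t^s-\hat t|\le3\tau/L+O(n^{-c_0/2}\rho)\le\tau/2. \tag{7.3}$$

*Step 4: the lower bound.* Fix a unit vector $e$ and a positive integer $J$. For $j=1,\ldots,J$, apply (7.2) and (7.3) with $s=[5j\tau e]$. This gives

$$\mathrm P(|e^T\hat t|\le\tau)\le\mathrm P(|e^T\hat t-5j\tau|\le2\tau)+o(1).$$

The $J$ events on the right are disjoint, so $\limsup\mathrm P(|e^T\hat t|\le\tau)\le1/J$. As $J$ is arbitrary, Theorem 2.1 follows. □

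## 8. Mixtures of Polya trees

In applications one usually takes $r_m=\lambda m^2$ (Lavine 1992; Walker and Mallick 1999). The scale of the centring density is often made random in order to reduce the dependence on the partition (Hanson and Johnson 2002). We now show that mixing of this kind leaves the rate unchanged. The condition on the tails is also weaker here: a normal centre is allowed with normal errors of any variance.

Fix $\beta>1$. Given $w=(\lambda,\omega)$, let $f$ have the prior of Section 2 with $r_m=\lambda m^\beta$ and centre $\omega g(\omega\,\cdot)$. Let $w$ be independent of $\theta$, with an arbitrary prior supported on a compact subset of $(0,\infty)^2$. A point mass is allowed.

**Theorem 8.1.** *Suppose that Assumptions A and C hold and that $-\log g(y)=O(|y|^\kappa)$ as $|y|\to\infty$. Then there is $C$ such that, for every unit vector $e$, with probability tending to 1,*

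$$n^{-1/4}(\log n)^{-C}\le|e^T(\hat\theta_n-\theta_0)|\le n^{-1/4}(\log n)^C,$$

*and $\Pi_n\{|\theta-\hat\theta_n|\le n^{-3/2}(\log n)^C\}\to1$ in probability.*

**Proof.** Uniformly in $w$, we have $K\succeq n$, $\gamma\succeq1$ and $\rho\succeq n^{-1/4}$. Beyond its consequence $-\log g=O(|y|^\kappa)$, boundedness of $f_0/g$ was used only in (5.4) and Lemma A.2. The results of Sections 3 and 4, the bounds (5.2) and (5.3), and Lemmas 6.2 and A.1 therefore remain valid. Their constants are uniform in $w$. Since $K\ge n^{1/3}$, the cell $I$ in Lemma 6.2 can always be the left cell of level 1.

Divide the range of $w$ into squares of side $h$. From each square of positive prior mass $\xi_w$ choose a point $w$, and put

$$X_{t,w}=\ell(t,w)+\log\xi_w .$$

There are at most $n^C$ such squares. Lemma 3.1 holds simultaneously on all of them, with $w$ rounded to its representative. Indeed, in its proof we may use $\omega R_i(t)$ and the cells of $g$. Rounding $(t,\omega)$ moves these points by at most $L^Ch\le nh$, and rounding $\lambda$ changes $\ell$ by at most $CnMh$. Proposition 4.2 also holds, because its test does not involve $w$ and some square has mass at least $n^{-C}$.

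In place of Proposition 5.1 we use the following bounds, valid for local $s$ and $t$:

$$\mathcal GX_{t,w}\preceq\sqrt n,\qquad\ell^s(t,w)-\ell(t,w)\preceq n^{3/4}|s|+\sqrt{n|s|}+1. \tag{8.1}$$

For the first, $|\bar\Lambda(y)|\le CL^2+H(y)$, so the linear part contributes $\preceq\sqrt n$. Apply Lemma A.1 to the residuals and an independent copy of them, with $\pi=1$ and $v_m\le Cn$. By Jensen's inequality, $\{\sum_B\Psi_B(N_B)\}^\circ\preceq\sqrt n$. Now use (5.2) and $\mathrm E\mathcal GU_{m,r}=0$.

For the second, the mean is $\preceq n^{3/4}|s|$ by Proposition 4.1(ii). The centred linear part is $\preceq1+\sqrt{n|s|}$ by (5.3) and Bernstein's inequality. The other centred terms obey the same bound, by Lemma A.1 with $\pi=|s|$.

The identity (6.3) holds for any function $\Lambda'$. Hence (6.4) holds for pairs $(t,w),(t',w')$ with arbitrary $w$ and $w'$. For $\delta\le1/n$ and $|t-t'|\ge\delta$, it gives $\Gamma\ge L^{-C}n^2\delta$.

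Let $T=n^{-1/4}L^A$ and restrict $t$ to $\mathbb T(2T)$. Let $\eta\ge L^3$ and $\delta\le1/n$. By Lemma 6.1 and (8.1), the probability that two indices with $|t-t'|\ge\delta$ both come within $\eta$ of $\max X$ is at most

$$L^C\eta\,n^{-3/2}/\delta+o(1). \tag{8.2}$$

We now follow Section 7. By (3.8) and Proposition 4.1(i), (7.1) holds for all representatives $w$ if $A$ is large. Let $(\hat t,\hat w)$ be the lexicographically first maximizer of $X$ subject to $t\in\mathbb T(T)$. Step 2, with (8.2) and $\eta=3L^5$, shows that the posterior of $t$ concentrates within $L^Cn^{-3/2}$ of $\hat t$.

Finally, let $\tau=n^{-1/4}L^{-A'}$ and $s\in\mathbb T(L\tau)$, and define $(\hat t^s,\hat w^s)$ from the perturbed sample as in Step 3. Then (7.2) holds. By (8.1), with probability tending to 1 the value of $X$ at this point is within $L^{C-A'}\sqrt n$ of its maximum, where $C$ does not depend on $A'\ge1$. For large $A'$, (8.2) with $\delta=1/n$ gives $|\hat t^s-\hat t|\le1/n\le\tau/2$ with probability tending to 1. Step 4 completes the proof. □

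**Remark 8.1.** We have not determined the powers of $\log n$. The proofs use the symmetry of the random density, so they do not cover trees constrained only to have median zero, such as those of Walker and Mallick (1999) and Hanson and Johnson (2002). Nor does Theorem 8.1 cover hyperpriors with non-compact support.

## Appendix

**Lemma A.1.** *Let $1\le m\le M$ and $r\ge r_m$. Let $(R_i,R_i')$, $i\le n$, be independent pairs whose marginal densities are of the form $q_a$ with $a$ local. Let $N_B$ and $N_B'$ be the two sets of counts, and let $S_B$ be the number of pairs with exactly one member in $B$. Suppose that $\mathrm ES_B\preceq\pi\mu_B+e^{-L^3}$ for all $B\in\mathcal D_m$. Then, for $F_B=\Phi_B$ and for $F_B=\Psi_B$, the variable*

$$Z=\sum_{B\in\mathcal D_m}\{F_B(N_B)-F_B(N_B')\}$$

*satisfies $Z^\circ\preceq1+\sqrt{\pi v_m}$.*

**Proof.** Write $\Delta F(z)=F(z+1)-F(z)$ and omit the subscript $B$. Then $\Delta\Phi=\phi$, and

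$$\begin{aligned}\Delta\Psi(z)&=(\mu-z)\Delta\phi(z)+z\Delta^2\phi(z-1)-\phi(z),\\ \Delta^2\Psi(z)&=\mu\Delta^2\phi(z)-z\Delta^2\phi(z-1)-2\Delta\phi(z),\end{aligned}$$

where $z\Delta^2\phi(z-1)$ is zero at $z=0$. We have $|\Delta^j\phi(z)|\le(r+z)^{-j}$ for $j=1,2$, and $|\phi(z)|\le|z-\mu|/\{r+\min(z,\mu)\}$. Thus, in both cases, on the window of $B$,

$$|\Delta F_B|\preceq\frac{\sqrt{1+\mu_B}}{r+\mu_B},\qquad|\Delta^2F_B|\preceq\frac1{r+\mu_B}. \tag{A.1}$$

Take an independent copy of the whole sample, and let $S_B^*$ be the analogue of $S_B$ for it. Off a negligible event, all counts of both samples lie in their windows. By Bernstein's inequality we may also assume that

$$|(N_B-N_B')^\circ|\le L^C\sqrt{1+\mathrm ES_B},\qquad\mathrm ES_B\le L^C(1+S_B).$$

If $S_B=0$, then $N_B=N_B'$. Together with (3.5), these facts give

$$(N_B-N_B')^2\le L^C(S_B+\mu_B^2/n). \tag{A.2}$$

The same bound holds after one pair is deleted. Deletion changes $N_B-N_B'$ by at most 1, and leaves it unchanged if $S_B=0$.

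Now $Z^{(i)}-Z$ is the difference between the effects of adding the copied pair and the original pair to the sample with pair $i$ deleted. Put $w_B=(1+\mu_B)/(r+\mu_B)^2\le C$. There are two cases.

If both members of an added pair lie in $B$, then by (A.1) and (A.2) its squared effect is at most $L^C(S_B+\mu_B^2/n)/(r+\mu_B)^2$. There are at most $L^C(1+\mu_B)$ such pairs in the two samples.

If its members lie in different cells $B$ and $B'$, its squared effect is at most $L^C(w_B+w_{B'})$, by (A.1).

Consequently

$$\sum_i(Z^{(i)}-Z)^2\le L^C\sum_Bw_B(S_B+S_B^*+\mu_B^2/n).$$

Here $\sum_Bw_B\mu_B^2/n\le C\sum_B\mu_B/n=C$. The variable $\sum_Bw_BS_B$ is a sum of $n$ independent, bounded, non-negative terms, with total mean $\preceq1+\pi v_m$. By Bernstein's inequality it is itself $\preceq1+\pi v_m$, and so is $\sum_Bw_BS_B^*$. Now apply (3.3). □

**Lemma A.2.** *If $f_0/g$ is bounded and $a$ is local, then*

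$$\mathrm E\{\bar\Lambda(|\epsilon_1-a|)-\bar\Lambda(|\epsilon_1|)\}^2\preceq a^2+|a|/K+1/n .$$

**Proof.** Since $|\bar\Lambda(y)|\le CL^2+H(y)$, we may restrict the expectation to $|\epsilon_1|\le y_n$. Only cells meeting $[0,2y_n]$ then matter, and at each level these satisfy $\sum_B\|B\|\le2y_n+1$.

Let $p=f_0/g$, and define $p_M$ as in (4.1) with $q^*=q$. Then

$$\bar\Lambda=\log q+\log(p_M/p)+\sum_{m=1}^Mb_m .$$

On a cell $B\in\mathcal D_m$ with parent $B^-$, the function $b_m$ takes the constant value $b_B=\log(1+\zeta_Bz_B)$, where

$$\zeta_B=\frac{2r_m}{2r_m+\mu_{B^-}},\qquad z_B=\frac{\mu_{B^-}}{2\mu_B}-1\ge-\frac12 .$$

As there are $O(L)$ terms, it suffices to treat each separately. The term $\log q$ contributes $\preceq a^2$. By (4.1) and the choice of $M$, the term $\log(p_M/p)$ contributes $\preceq n^{-2}\sum_B\|B\|^2\preceq n^{-2}$.

For $x\ge-\frac12$, we have $\log^2(1+x)\le4\min(|x|,x^2)$. Since $\mu_B|z_B|\le\mu_{B^-}$,

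$$\mu_Bb_B^2\le4\zeta_B\mu_{B^-}\min(1,z_B^2).$$

Moreover $\zeta_B\mu_{B^-}\le\min(2r_m,\mu_{B^-})\le Cn/K$. This follows from (3.1) when $m\le k$, and from the boundedness of $p$ when $m>k$.

We also have $\min(1,|z_B|)\preceq\|B\|$. This is trivial if $\|B\|>L^{-C_2}$, where $C_2$ is a large constant. Otherwise $\alpha$ varies by a factor of at most 2 within distance $3\|B\|$ of $B$, so $B^-$ has length at most $3\|B\|$. The number $1+z_B$ is the ratio of the $\alpha$-averages of $p$ over $B^-$ and $B$. Since $\log p$ has Lipschitz constant $L^C$ there, the claim follows.

Thus $\mu_Bb_B^2\preceq(n/K)\|B\|^2$. By (5.5), the contribution of $b_m$ is

$$\preceq\sum_Bb_B^2\,\frac{\mu_B}n\,\frac{|a|}{\|B\|}\preceq\frac{|a|}K\sum_B\|B\|\preceq\frac{|a|}K .\qquad\square$$
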